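# Non-Convexity of the Pareto Front in Unsupervised Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised feature selection is often posed as column subset selection (CSS), which trades the reconstruction error of a data matrix against the number of selected columns. Pareto optimization targets the whole trade-off curve, whereas a linear penalty on the number of columns sees only its convex envelope. In this paper, we ask how far apart the two can be. Known results bound their ratio at $k$ columns by $k+1$. We prove that the worst-case ratio is $(1+o(1))\frac13(4k/3)^{2/3}$. More generally, with $s=o(k)$ extra columns it is $(1+o(1))\frac13\big(\frac{4k}{3(s+1)}\big)^{2/3}$. The upper bound is attained by a deterministic polynomial-time rounding algorithm, and the lower bound holds even for unit-norm features.

## Introduction

Feature selection reduces the dimension of a data set while keeping the meaning of its coordinates. For unlabeled data $A\in\mathbb R^{m\times n}$, a standard criterion is the reconstruction error $f(S)=\|A-A_SA_S^+A\|_F^2$, where $A_S$ consists of the columns indexed by $S$. Feng, Qian, and Tang (2019) treat $f(S)$ and $|S|$ as two objectives. Their algorithm POCSS keeps an archive of non-dominated subsets, which approximates the Pareto front $F(k)=\min_{|S|\le k}f(S)$.

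The usual alternative is to minimize $f(S)+\beta|S|$ for various $\beta\ge0$. This finds only the points of the front that lie on its convex envelope $\widehat F$. The value $\widehat F(k)$ is also the least expected error of a random subset with $k$ columns on average. For the singular value decomposition (SVD), the error is convex in the rank, so the distinction disappears. How much of the front can the envelope hide for CSS?

### Related Work

It is well known that weighted sums miss the non-convex parts of a Pareto front (Das and Dennis 1997). Qian, Yu, and Zhou (2015) proved advantages of Pareto optimization over penalty methods for matroid and coverage problems. For metric $k$-median, Jain and Vazirani (2001) rounded a mixture of two solutions with average size $k$ to a single solution, losing a constant factor. We borrow their two-solution viewpoint.

For CSS, volume sampling comes within a factor $k+1$ of the rank-$k$ SVD error (Deshpande et al. 2006), and can be derandomized (Deshpande and Rademacher 2010). With $k+s$ columns, the factor becomes $(k+s+1)/(s+1)$ (Guruswami and Sinop 2012). Since the SVD error is at most $\widehat F(k)$, this also bounds $F(k+s)/\widehat F(k)$, and we know of no better earlier bound. The lower bounds in these papers concern the SVD and do not transfer. Indeed, the basic example of Guruswami and Sinop has a convex front.

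Dereziński, Khanna, and Mahoney (2020) gave spectrum-dependent guarantees for volume sampling. They also showed that the ratio of $F(k)$ to the SVD error can have many peaks. Our Lemma 1 is in the spirit of their upper bounds.

### Our Contribution

Let $\Gamma(k,s)$ be the supremum of $F(k+s)/\widehat F(k)$ over all real matrices with $\widehat F(k)>0$. We prove that, as $k/(s+1)\to\infty$,

$$\Gamma(k,s)=(c_*+o(1))\Big(\frac{k}{s+1}\Big)^{2/3},\qquad c_*=\frac13\Big(\frac43\Big)^{2/3}\approx0.404 .$$

The upper bound (Theorem 1) is non-asymptotic and applies to any archive, including that of POCSS. For $k=50$ and $s=0$, it replaces the factor 51 by less than 12.3. The lower bound (Theorem 2) plants two good subsets in a matrix, one on each side of the budget, in such a way that no selection within the budget is good.

The next two sections define the problem and give the algorithm. The two theorems follow, with the lemmas proved in the Appendix.

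## The Pareto Front of Unsupervised Feature Selection

We use the following notation.

- $f_A(\mathcal S)$: the sum of squared distances from the columns of $A$ to a subspace $\mathcal S$, called the error of $\mathcal S$.
- $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$: the eigenvalues of $A^TA$, followed by zeros.
- $\tau_j(A)=\sum_{i>j}\lambda_i(A)$: the least error of a subspace of dimension at most $j$. It is convex in $j$.
- $e_j$: the $j$-th elementary symmetric polynomial of the eigenvalues.
- $q=s+1$ and $\rho=(k+q)/q$, for integers $k\ge1$ and $s\ge0$.
- Gaussian matrix: a matrix with independent standard normal entries.

**Definition 1** (Envelope)**.** *Let $\mathcal P$ be a family of column subsets, at least one of size at most $k$. Then $\widehat F_{\mathcal P}(k)$ is the minimum of $\mathbb E f(S)$ over distributions on $\mathcal P$ with $\mathbb E|S|\le k$. When $\mathcal P$ contains all subsets, we write $\widehat F(k)$.*

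By linear programming duality,

$$\widehat F(k)=\max_{\beta\ge0}\min_S\big(f(S)+\beta(|S|-k)\big),$$

so $\Gamma(k,0)$ is the worst-case Lagrangian duality gap of CSS. Convexity of $\tau_j$ gives $\widehat F(k)\ge\tau_k(A)$.

Considering basic solutions of the linear program, an optimal distribution can be taken in one of two forms. It is either a single set of size at most $k$, or a mixture with mean size $k$ of two sets $S_a,S_b$ of sizes $a<k<b$ with $f(S_a)>f(S_b)$.

## The Proposed Approach

We use derandomized volume sampling as a subroutine $\mathrm{Vol}(B,r)$. If $\operatorname{rank}B\le r$, it returns a basis among the columns of $B$. Otherwise it returns $r$ columns with error at most $(r+1)e_{r+1}/e_r$. It takes polynomially many arithmetic operations (Deshpande and Rademacher 2010; see Guruswami and Sinop 2012, Section 1.2).

Algorithm 1 tries two candidates. One is selected from scratch, and the other extends the smaller set of the mixture.

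**Algorithm 1** Envelope Rounding

**Input**: matrix $A$, archive $\mathcal P$, integers $k,s$
**Output**: a set of at most $r=k+s$ columns
**Process**:

1. Find an optimal distribution for $\widehat F_{\mathcal P}(k)$ of the above form.
2. **if** it is a single set **then return** that set.
3. **if** $b\le r$ **then return** $S_b$.
4. Let $E=A-A_{S_a}A_{S_a}^+A$.
5. **return** the better of $\mathrm{Vol}(A,r)$ and $S_a\cup\mathrm{Vol}(E,r-a)$.

## Theoretical Analysis

### Upper Bound

Both candidates are controlled by the same inequality.

**Lemma 1.** *Let $v$ be the error of $\mathrm{Vol}(B,r)$, where $r\ge1$, and let $D\in\{1,\dots,r+1\}$. If $Y\ge\sum_{i=r+2-D}^{r+1}\lambda_i(B)$ and $0<Z\le Dv/(r+1)$, then*

$$\frac{Z^2}{Y+Z}\le\frac ZD+\tau_{r+1}(B).$$

**Theorem 1.** *Algorithm 1 returns a set $S$ with $|S|\le k+s$ and*

$$f(S)\le\frac{c_*\rho^{2/3}+4}{1-2c_*\rho^{-1/3}}\cdot\widehat F_{\mathcal P}(k).$$

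*Proof.* The denominator is positive because $2c_*<1$. Lines 2 and 3 return a set of error at most $\widehat F_{\mathcal P}(k)$, so suppose that line 5 is reached. Scale $A$ so that $\widehat F_{\mathcal P}(k)=1$, and let $X=f(S)$. We may assume $X>4$.

The line through $(a,f(S_a))$ and $(b,f(S_b))$ is $j\mapsto1-\sigma(j-k)$ for some $\sigma>0$. By convexity, it lies above $\tau_j(A)$ for $a\le j\le b$. Put $t=\sigma q$ and $D=r+1-a$. Since $a<r+1\le b$,

$$0\le\tau_{r+1}(A)\le1-t,\qquad X\le\|E\|_F^2\le1+\sigma D\le2D.$$

Let $Y=\sum_{i\le D}\lambda_i(E)$. The second candidate has error at least $X$. Lemma 1, applied to $\mathrm{Vol}(E,D-1)$ with $Z=X$, therefore gives

$$Y+\frac{X^2}{X+Y}\le\frac XD+\|E\|_F^2\le3+\sigma D.$$

The left side equals $X+Y-\frac{XY}{X+Y}\ge\frac34(X+Y)$. Hence

$$\sigma D\ge\alpha(X+Y),\qquad\text{where }\alpha=\tfrac34(1-4/X).\tag{1}$$

Since $A-E$ has rank at most $a$, Weyl's inequality gives $\lambda_{a+i}(A)\le\lambda_i(E)$. So Lemma 1 applies to $\mathrm{Vol}(A,r)$ with the same $D,Y$ and with $Z=DX/(r+1)$. Put $x=X/\rho$. Then $Z/D=x/q\le x$, and (1) gives $Z\ge\alpha x(X+Y)/t$. Using $4X(Y+Z)\le(X+Y+Z)^2$, we get

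$$1-t+x\ge\frac{Z^2}{Y+Z}\ge\frac{4XZ^2}{(X+Y+Z)^2}\ge\frac{4\alpha^2x^2X}{(t+x)^2}.$$

By the AM-GM inequality,

$$\frac{4\alpha^2X^3}{\rho^2}\le(t+x)^2(1-t+x)\le\frac4{27}(1+2x)^3.$$

Thus $3\alpha^{2/3}X\le\rho^{2/3}+2X\rho^{-1/3}$. The left side is at least $(X-4)/c_*$, and solving for $X$ proves the theorem. □

### Lower Bound

Call a sequence of vectors *$(r,X)$-safe* for a matrix $B$ if $f_B(\mathcal S)\ge X$ for every subspace $\mathcal S$ of dimension at most $r$ that is spanned by a prefix of the sequence and some columns of $B$. The prefix may be empty. The *final error* of the sequence is the error of its whole span.

Safety concerns only prefixes of one sequence at a time. The next lemma turns it into a statement about arbitrary column subsets.

**Lemma 2.** *Suppose that $B$ has two $(r,X)$-safe sequences, of lengths $a,b$ and final errors $T_a,T_b$, where $X>0$. Let $1\le\ell\le r$ satisfy $\tau_{r-\ell}(B)\ge X$. For every $\delta>0$, there is a matrix whose front satisfies*

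$$F(r+\ell)\ge X-\delta,\qquad F(a+\ell)\le T_a+\delta,\qquad F(b+\ell)\le T_b+\delta.$$

We compute errors through the inverse Gram matrix. For a positive definite $K$ and a subspace $\mathcal X$ with orthonormal basis matrix $Q$, let

$$\phi(K,\mathcal X)=\operatorname{tr}\big((Q^TKQ)^{-1}\big),\qquad\phi(K,\{0\})=0.$$

This quantity decreases with $K$ in the semidefinite order and, by interlacing, increases with $\mathcal X$. The Cauchy-Schwarz inequality gives

$$\phi(K,\mathcal X)\ge(\dim\mathcal X)^2/\operatorname{tr}(Q^TKQ).\tag{2}$$

Given $K\in\mathbb R^{N\times N}$ and $\nu>0$, let $B$ be $K^{-1/2}$ padded with zero rows. The *exact vector* for $w\in\mathbb R^N$ is $Bw$. A *noisy vector* for $w$ is $Bw$ with $\sqrt\nu$ added in a padding coordinate used by no other vector. The columns of $B$ are the exact vectors for the standard basis.

**Lemma 3.** *Let $\mathcal S$ be spanned by the exact vectors for $\mathcal X^\perp$ and by noisy vectors for $w_1,\dots,w_t$. Then*

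$$\dim\mathcal S=N-\dim\mathcal X+t,\qquad f_B(\mathcal S)=\phi\Big(K+\nu^{-1}\sum_{i=1}^tw_iw_i^T,\ \mathcal X\Big).$$

The sharp constant requires two probabilistic lemmas.

**Lemma 4.** *Let $G$ be a $p\times u$ Gaussian matrix and $z>0$. Put $\mu=\frac1p\mathbb E\operatorname{tr}(zI+GG^T/p)^{-1}$ and $\mu'=\mu+1/(zp)$.*

*(i) We have $1-z\mu\le\frac up\cdot\frac{\mu'}{1+\mu'}$.*

*(ii) Let $\beta,\delta>0$, and let $H\succeq\beta I$ be fixed with $\operatorname{tr}H\le zp$. Then $\operatorname{tr}(H+GG^T/p)^{-1}\ge(\mu-\delta)p$, except with probability at most $\exp(-\beta^3\delta^2p^2/8)$.*

**Lemma 5.** *For every $\epsilon>0$ there is an integer $d\ge4$ with the following property. For $h=d^2$ and $\nu=d/(2h)$, some orthogonal projection $P_0$ of rank $d$ on $\mathbb R^h$ has all diagonal entries at most $(1+\epsilon)d/h$, and satisfies*

$$\phi\big(P_0+\nu^{-1}(I-P_0),\mathcal Y\big)\ge\big(\tfrac43-\epsilon\big)d+\tfrac13(\dim\mathcal Y-h)$$

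*for every coordinate subspace $\mathcal Y$.*

**Theorem 2.** *As $k/q\to\infty$, we have $\Gamma(k,s)\ge(c_*-o(1))(k/q)^{2/3}$.*

*Proof.* Fix $\epsilon\in(0,1/10)$ and take $d,h,\nu,P_0$ from Lemma 5. These stay fixed, and inequalities below are asserted for sufficiently large $k/q$. Define

$$C=\Big\lceil\frac{(3qk^2/4)^{1/3}}d\Big\rceil,\qquad D=Cd,\qquad n_0=\Big\lfloor\frac{k-D}{Ch}\Big\rfloor,$$

$$N=Chn_0,\qquad M=\Big\lceil\frac{D^2}{\epsilon N}\Big\rceil,\qquad J=\lceil\epsilon D\rceil.$$

Then $n_0\to\infty$, $N\sim k$ and $N\le k-D$. Moreover $q,M=o(D)$, $D=o(N)$ and $\log N=o(M)$.

Divide the $N$ coordinates into $C$ *blocks*, each consisting of $h$ *cells* of size $n_0$. Consider the orthogonal projections

$$\Pi=I_{Ch}\otimes\frac{\mathbf 1\mathbf 1^T}{n_0},\qquad P=I_C\otimes P_0\otimes\frac{\mathbf 1\mathbf 1^T}{n_0}.$$

The range of $\Pi$ consists of the vectors constant on cells. We have $P\preceq\Pi$, $\operatorname{rank}P=D$, and

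$$P_{ii}\le(1+\epsilon)D/N.\tag{3}$$

Let $G$ be an $N\times M$ Gaussian matrix, and put

$$K=\frac IN+P+\frac{GG^T}{\epsilon D},\qquad r=N-M-1,\qquad X=(1-4\epsilon)D.$$

Let $B$ be the padded $K^{-1/2}$. We construct two sequences that are $(r,X)$-safe with probability tending to one.

**The long sequence.** Let $\mathcal Z$ be the range of $(I-P)G$, which has dimension $M$ almost surely. List a fixed basis of the range of $P$ block by block, with $d$ vectors supported in each block. Extend it to a basis of $\mathcal Z^\perp$, and take the corresponding exact vectors. The length is $b=N-M$.

The smallest singular value of an $(N-D)\times M$ Gaussian matrix is at least $(1-o(1))\sqrt N$ with probability tending to one. By Lemma 3, the final error is then

$$T_b=\phi(K,\mathcal Z)\le\epsilon D\operatorname{tr}\big(G^T(I-P)G\big)^{-1}\le(1+o(1))\frac{\epsilon DM}N=\big(\tfrac34+o(1)\big)q.$$

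To check safety, take a prefix of length $j$ and some columns of $B$, spanning at most $r$ dimensions. The subspace $\mathcal X$ of Lemma 3 has dimension at least $p=M+1$. If $j\ge D$, it contains a unit vector annihilated by both $P$ and $G^T$, so the error is at least $N\ge X$.

Suppose $j<D$. By selecting further columns, we may assume $\dim\mathcal X=p$. Now $\mathcal X$ is a direct sum of subspaces $\mathcal X_i$, one in each block. Block $i$ has at most $\dim\mathcal X_i+d$ unselected coordinates, so the support of $\mathcal X$ has size at most $(d+1)p$. This support and $j$ determine $\mathcal X$. Hence $\mathcal X$ belongs to a family, independent of $G$, with at most $D(N+1)^{(d+1)p}=e^{o(p^2)}$ members.

Fix one member, with orthonormal basis matrix $Q$. In a block completed by the prefix, $P$ vanishes on $\mathcal X_i$. In a block not yet reached, $\mathcal X_i$ is a coordinate subspace. At most one block is of neither kind. Thus (3) gives

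$$\operatorname{tr}(Q^TPQ)\le(p+d)(1+\epsilon)D/N.$$

Let $G'=Q^TG$, which is Gaussian, and let $H=\frac{\epsilon D}p\big(Q^TPQ+\frac{\epsilon D}NI\big)$. Since $\epsilon D^2/(pN)\to\epsilon^2$, we have, for $z=\epsilon^2(1+3\epsilon)$,

$$Q^TKQ\preceq\frac p{\epsilon D}\Big(H+\frac{G'G'^T}p\Big),\qquad H\succeq\frac{\epsilon^3}2I,\qquad\operatorname{tr}H\le zp.$$

As $M\le p$ and $zp\ge1$, Lemma 4(i) gives $z\mu(\mu+2)\ge1$. Hence $\mu\ge z^{-1/2}-1\ge1/\epsilon-3$. Lemma 4(ii) with $\delta=1$ now gives

$$\phi(K,\mathcal X)\ge\epsilon D(\mu-1)\ge X,$$

except with probability $\exp(-\epsilon^9p^2/64)$. A union bound proves safety. Fix a $G$ for which safety and the bound on $T_b$ both hold.

**The short sequence.** This sequence has three consecutive parts:

1. $J$ noisy vectors for $w=0$;
2. noisy vectors for an orthonormal basis of the range of $\Pi-P$, which has dimension $Ch-D$;
3. exact vectors for a basis of $\ker\Pi$, with each basis vector supported in one block, listed block by block.

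Its length is $a=N-D+J$. By Lemma 3, its final error satisfies

$$T_a\le\phi\big(P+\nu^{-1}(\Pi-P),\operatorname{range}\Pi\big)=D+\nu(Ch-D)\le\tfrac32D.$$

Again take a prefix and some columns spanning at most $r$ dimensions, with associated subspace $\mathcal X$.

*Case 1: the prefix lies within part 1.* The error is $\phi(K,\mathcal X)$ for a coordinate subspace of dimension at least $M+1$. This is the case $j=0$ above.

*Case 2: the prefix ends after $t$ vectors of part 2.* By Lemma 3, $\mathcal X$ contains a coordinate subspace of dimension $M+J+t\le Ch$. Within it, the vectors orthogonal to the columns of $G$ and to the $t$ basis vectors form a subspace of dimension at least $J$. There, the quadratic form in Lemma 3 equals that of $I/N+P$. By (3), its trace is at most

$$Ch\cdot\frac{1+(1+\epsilon)D}N\le\frac{2D}{n_0}.$$

By (2), the error is at least $J^2n_0/(2D)\ge\epsilon^2n_0D/2\ge X$.

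*Case 3: the prefix ends in part 3.* Here $\mathcal X=\bigoplus_i\mathcal X_i$ over the blocks. By Lemma 3, the dimensions $p_i=\dim\mathcal X_i$ sum to at least $Ch-D$. Let

$$K_0=\epsilon I+P+\nu^{-1}(\Pi-P).$$

The matrix in Lemma 3 is at most $K_0+GG^T/(\epsilon D)$. The term of rank $M$ lowers the inverse of the compression of $K_0$ by a matrix of rank at most $M$ and norm at most $1/\epsilon$. Since $K_0$ is block diagonal, the error is at least $\sum_i\phi(K_0,\mathcal X_i)-M/\epsilon$.

We claim that every completed or unreached block satisfies

$$(1+\epsilon)\,\phi(K_0,\mathcal X_i)\ge\big(\tfrac43-\epsilon\big)d+\tfrac13(p_i-h).\tag{4}$$

In a completed block, identify the cell-constant vectors isometrically with $\mathbb R^h$. Then $\mathcal X_i$ is a coordinate subspace, and $K_0$ acts as a matrix at most $(1+\epsilon)(P_0+\nu^{-1}(I-P_0))$. So Lemma 5 gives (4). In an unreached block, $\mathcal X_i$ is spanned by original coordinates, and the diagonal entries of $K_0$ are at most $\epsilon+1/(\nu n_0)\le1$. So (2) gives $\phi(K_0,\mathcal X_i)\ge p_i$, which implies (4) because $h\ge4d$.

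At most one block remains. In it, $\mathcal X_i\cap\ker\Pi$ has dimension at least $p_i-h$, and $K_0$ acts there as $\epsilon I$. Hence $(1+\epsilon)\phi(K_0,\mathcal X_i)\ge(p_i-h)/3$. Summing over the blocks, the error is at least

$$\frac{(\frac43-\epsilon)(D-d)-D/3}{1+\epsilon}-\frac M\epsilon=\Big(\frac{1-\epsilon}{1+\epsilon}-o(1)\Big)D\ge X.$$

**Planting the sequences.** Put $\ell=k+s-r$, so that $D\le\ell=o(k)$. The matrix $B^TB=K^{-1}$ has eigenvalue $N$ with multiplicity at least $N-D-M>r-\ell$. Thus $\tau_{r-\ell}(B)\ge X$. Lemma 2 with $\delta=1/k$ gives a matrix with $F(k+s)\ge X-1/k$. Its rank exceeds $k$, so $\widehat F(k)>0$.

We have $b+\ell=k+q$ and $b-a=D-M-J=(1-\epsilon-o(1))D$. Choose a best set of size at most $a+\ell$ with probability $q/(b-a)$, and a best set of size at most $b+\ell$ otherwise. The mean size is at most $k$, so

$$\widehat F(k)\le T_b+\frac q{b-a}T_a+\frac1k\le\Big(\frac34+\frac3{2(1-\epsilon)}+o(1)\Big)q.$$

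Since $D/q\sim(3/4)^{1/3}(k/q)^{2/3}$,

$$\liminf\frac{\Gamma(k,s)}{(k/q)^{2/3}}\ge\frac{(1-4\epsilon)(3/4)^{1/3}}{\frac34+\frac3{2(1-\epsilon)}}.$$

As $\epsilon\to0$, the right side tends to $\frac49(3/4)^{1/3}=c_*$. □

Theorem 1 with $\mathcal P$ containing all subsets, together with Theorem 2, gives the announced formula for $\Gamma(k,s)$.

Normalizing the features does not change this formula. Rescaling columns by positive factors preserves all spans, so $F$ and $\widehat F$ vary continuously with these factors. We may thus assume that the squared column norms are rational and, after a common scaling, integers. Replacing each column of squared norm $t$ by $t$ unit copies then leaves the front unchanged.

The formula also limits convex relaxations. Any lower bound on $F$ that is convex in the budget is at most $\widehat F$. This includes the value of any convex relaxation in which $k$ appears only as the right side of a linear constraint. Every such bound has a worst-case gap of at least $(c_*-o(1))k^{2/3}$.

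## Conclusion

We determined, to leading order, how far the Pareto front of CSS can lie above its convex envelope. The worst-case ratio is $\frac13(4k/3)^{2/3}$, and allowing $s=o(k)$ extra columns divides it by $(s+1)^{2/3}$. The rounding guarantee is relative to the given archive, and does not assert that an optimal archive can be found efficiently. Our lower-bound matrices are very ill-conditioned, and the gap under a bounded condition number remains open.

## Appendix

We use two standard Gaussian facts. First, an $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by at least $t$ in a given direction with probability at most $e^{-t^2/(2L^2)}$ (Boucheron, Lugosi, and Massart 2013). Second, for $p\ge u$, a $p\times u$ Gaussian matrix has smallest singular value at least $\sqrt p-\sqrt u-t$, except with probability at most $e^{-t^2/2}$ (Davidson and Szarek 2001).

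**Proof of Lemma 1.** Since $v>0$, the rank of $B$ exceeds $r$. Put $\mu=Z/D\le e_{r+1}/e_r$. Let $e_j^{(i)}$ denote $e_j$ with $\lambda_i$ omitted, so that $e_j=e_j^{(i)}+\lambda_ie_{j-1}^{(i)}$.

Newton's inequalities give $e_{r+1}^{(i)}e_{r-1}^{(i)}\le(e_r^{(i)})^2$, and hence $e_{r+1}e_{r-1}^{(i)}\le e_re_r^{(i)}$. Thus $e_r^{(i)}\ge\mu e_{r-1}^{(i)}$, that is, $e_r\ge(\lambda_i+\mu)e_{r-1}^{(i)}$. From $re_r=\sum_i\lambda_ie_{r-1}^{(i)}$ we obtain

$$r\le\sum_i\frac{\lambda_i}{\lambda_i+\mu}\le(r+1-D)+\frac{DY}{Y+Z}+\frac{\tau_{r+1}(B)}\mu .$$

Here the first $r+1-D$ terms are bounded by one, the next $D$ by concavity, and the rest by $\lambda_i/\mu$. Rearranging and multiplying by $\mu$ proves the lemma. □

The proof of Lemma 2 first makes it wasteful to use both sequences. It then forces selections to behave like prefixes, through the classical fact that coalescing points on a curve span its osculating subspaces in the limit.

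**Proof of Lemma 2.** Add $2\ell$ new coordinates, with unit vectors $g_i,g_i'$ for $i\le\ell$. Append the columns $\sqrt Xg_i$ to $B$, obtaining $B'$. Prepend $g_1,\dots,g_\ell$ to the first sequence, and prepend $g_1+\eta g_1',\dots,g_\ell+\eta g_\ell'$ to the second. Fix $\eta>0$ so small that the final errors for $B'$ are at most $T_a+\delta/2$ and $T_b+\delta/2$.

Consider a subspace of dimension at most $r+\ell$, spanned by columns of $B'$ and a prefix of each extended sequence. It is the direct sum of an old part and a new part, and its error is at least $X$ in each of the following cases.

- If the new part has dimension below $\ell$, the new columns contribute at least $X$.
- If both prefixes are longer than $\ell$, the new part has dimension $2\ell$. The old part then has error at least $\tau_{r-\ell}(B)\ge X$.
- Otherwise, the old part has dimension at most $r$ and involves at most one of the original sequences, so safety applies.

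Now let $u_1,\dots,u_p$ be any sequence, with prefix spans $\mathcal U_j$. For $\xi>0$ and $1\le i\le p$, define $y_i(\xi)=\sum_{l=1}^p(i\xi)^lu_l$. These vectors span $\mathcal U_p$. We claim that for every fixed subspace $\mathcal R$ and index set $I$, some $j$ satisfies $\dim(\mathcal R+\mathcal U_j)\le\dim\mathcal R+|I|$ and

$$\liminf_{\xi\to0}f_{B'}\big(\mathcal R+\operatorname{span}\{y_i(\xi):i\in I\}\big)\ge f_{B'}(\mathcal R+\mathcal U_j).\tag{5}$$

This is immediate if $I$ is empty or if $j=p$ meets the dimension condition. Otherwise, writing bars for projection onto $\mathcal R^\perp$,

$$\bigwedge_{i\in I}\bar y_i(\xi)=\sum_{|L|=|I|}\xi^{\sum_{l\in L}l}\,\det(i^l)_{i\in I,l\in L}\bigwedge_{l\in L}\bar u_l .$$

The determinants are nonzero, being generalized Vandermonde determinants with distinct positive nodes. Let $L^*$ consist of the first $|I|$ indices at which the span of the $\bar u_l$ grows. Among the sets $L$ with nonzero wedge product, it is the unique one of least index sum. Its term therefore dominates, and the subspaces in (5) converge to $\mathcal R+\mathcal U_{\max L^*}$. This proves the claim.

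Apply (5) to the first extended sequence, with $\mathcal R$ spanned by columns of $B'$ and a prefix of the second. There are finitely many pairs $(\mathcal R,I)$. So one small $\xi$ makes the error at least $X-\delta/2$ whenever $\dim\mathcal R+|I|\le r+\ell$. By discarding redundant $y_i$, the same holds whenever the combined span has dimension at most $r+\ell$.

Keep these vectors fixed. Apply (5) to the second extended sequence, with $\mathcal R$ spanned by some of them and some columns of $B'$. For a sufficiently small second parameter, any $r+\ell$ vectors chosen from $B'$ and the two families have error at least $X-\delta$ on $B'$.

Finally, append both families to $B'$, scaled to have total squared norm at most $\delta/2$. Scaling changes no span, and the appended columns increase each error by at most $\delta/2$. The two families witness the bounds on $F(a+\ell)$ and $F(b+\ell)$. □

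**Proof of Lemma 3.** Discard the unused padding coordinates. Let $W=[w_1,\dots,w_t]$, and let $Q$ be an orthonormal basis matrix of $\mathcal X$. A vector $(K^{1/2}x,\zeta)$ is orthogonal to $\mathcal S$ exactly when $x\in\mathcal X$ and $\zeta=-\nu^{-1/2}W^Tx$. Hence the columns of

$$U=\begin{bmatrix}K^{1/2}Q\\-\nu^{-1/2}W^TQ\end{bmatrix}$$

form a basis of $\mathcal S^\perp$, which gives the dimension. We have $U^TB=Q^T$ and $U^TU=Q^T(K+\nu^{-1}WW^T)Q$. Thus

$$f_B(\mathcal S)=\operatorname{tr}\big(B^TU(U^TU)^{-1}U^TB\big)=\operatorname{tr}(U^TU)^{-1}.\qquad\square$$

Part (i) of Lemma 4 is a one-sided version of the usual leave-one-out derivation of the Marchenko-Pastur law.

**Proof of Lemma 4.** (i) Let $\Omega=(zI+GG^T/p)^{-1}$. Define $\Omega_i$ likewise with column $g_i$ removed, and put $\xi_i=g_i^T\Omega_ig_i/p$. The Sherman-Morrison formula gives

$$p-z\operatorname{tr}\Omega=\operatorname{tr}(\Omega GG^T/p)=\sum_{i=1}^u\frac{\xi_i}{1+\xi_i}.$$

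The matrix $\Omega_i-\Omega$ has rank at most one and norm at most $1/z$. So $\mathbb E\xi_i=\mathbb E\operatorname{tr}\Omega_i/p\le\mu'$, and Jensen's inequality gives (i).

(ii) The function $H\mapsto\mathbb E\operatorname{tr}(H+GG^T/p)^{-1}$ is convex, decreasing, and invariant under orthogonal conjugation. Averaging over conjugations shows that its value at $H$ is at least its value at $zI$, which is $\mu p$.

Now let $\Omega=(H+GG^T/p)^{-1}$. The gradient of $\operatorname{tr}\Omega$ with respect to $G$ is $-2\Omega^2G/p$. Since $GG^T/p\preceq\Omega^{-1}$, its squared norm is at most $4\operatorname{tr}(\Omega^3)/p\le4/\beta^3$. Gaussian concentration gives (ii). □

**Proof of Lemma 5.** Let $d\to\infty$. Take a $d\times h$ Gaussian matrix $G$, and put $P_0=G^T(GG^T)^{-1}G$. With probability tending to one, $GG^T\succeq(1-o(1))hI$ and every column of $G$ has squared norm at most $(1+o(1))d$. This gives the diagonal bound.

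Let $\mathcal Y$ consist of the vectors vanishing on a set $S$ of size $u$. We must bound $\phi$ below by $(\frac43-\epsilon)d-u/3$, so we may assume $u\le4d$. Put $V=\sqrt{1-\nu}\,(GG^T)^{-1/2}G$. The inverse of $P_0+\nu^{-1}(I-P_0)$ is $R=V^TV+\nu I$. Hence $\phi(R^{-1},\mathcal Y)$ is the trace of the Schur complement of $R_{SS}$ in $R$. This complement equals

$$\nu I+V_{S^c}^T\Omega V_{S^c},\qquad\text{where }\Omega=(I+V_SV_S^T/\nu)^{-1}.$$

Since $V_{S^c}V_{S^c}^T=I-\nu\Omega^{-1}$,

$$\phi(R^{-1},\mathcal Y)=\operatorname{tr}\Omega+\nu(h-u-d)\ge\operatorname{tr}\Omega+\tfrac d2-\tfrac52.\tag{6}$$

We have $V_S^TV_S/\nu\preceq(2+o(1))G_S^TG_S/d$, and therefore

$$\operatorname{tr}\Omega\ge\big(\tfrac12-o(1)\big)\operatorname{tr}\big(\tfrac12I+G_SG_S^T/d\big)^{-1}.$$

Apply Lemma 4 with $p=d$, $z=\beta=\frac12$, $H=\frac12I$ and $\delta=d^{-1/4}$, and write $y=\mu'/2$. The failure probability $\exp(-d^{3/2}/64)$ permits a union bound over the at most $(h+1)^{4d}$ sets $S$. So, with probability tending to one, $\operatorname{tr}\Omega\ge(y-o(1))d$ uniformly in $S$.

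Lemma 4(i) gives $u/d\ge(1-y)(1+2y)/(2y)$, whence

$$y+\frac12+\frac u{3d}\ge\frac23+\frac{2y}3+\frac1{6y}\ge\frac43.$$

Together with (6), this gives $\phi(R^{-1},\mathcal Y)+u/3\ge(\frac43-o(1))d$. Any sufficiently large $d$ works. □
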